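\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\renewcommand{\P}{\mathsf{P}}

\begin{document}

\title{A Simple Proof of the Coding Theorem for the Extended Gray--Wyner System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and El Gamal that determines the rate region of the lossless extended Gray--Wyner system with complementary causal side information, for a memoryless source on finite alphabets. The common codebook is chosen greedily, and each private index is a grid point in a chain of nested intervals. This one deterministic code serves all four decoders. Its analysis needs only the weak law of large numbers, and dispenses with random coding, the covering lemma and the splitting of the source into subsequences. With random binning added, the same codebook gives a short proof of the companion theorem for noncausal side information. We also show that four of the eleven inequalities in that theorem are redundant.
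\end{abstract}

\section{Introduction}

The extended Gray--Wyner (EGW) system of Li and El Gamal~\cite{li2018} adds two decoders with side information to the source coding network of Gray and Wyner~\cite{gray1974}. Its rate region brings together many measures of dependence, among them Wyner's common information, the K\"orner graph entropy and the privacy funnel.

The setting is as follows. An encoder observes $n$ i.i.d.\ copies $(X^n,Y^n)$ of a pair $(X,Y)$ with finite alphabets and produces indices $M_j\in[1:2^{nR_j}]$, where $R_j\ge0$ and $j\in[0:4]$. Decoder $j\in[1:4]$ receives $(M_0,M_j)$. Decoders 1 and 2 estimate $X^n$ and $Y^n$, respectively, from these indices alone. Decoder 3 estimates each $X_i$ with the additional help of $Y^i$, and decoder 4 estimates each $Y_i$ with the help of $X^i$. Let $P_e$ be the probability that some decoder errs at some position. A rate tuple is achievable if it admits codes with $P_e\to0$ as $n\to\infty$, and $\Rr$ denotes the closure of the set of such tuples.

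The main contribution of this paper is a simpler proof of the characterization of $\Rr$ in~\cite[Theorem 1]{li2018}. The original achievability proof draws a random codebook, applies the covering lemma, and enumerates conditional typical sets for decoders 1 and 2. Causality then calls for a second construction. For decoder 3, the source is split into one subsequence for each pair $(y,u)$ of side information and codeword symbols. Each subsequence is allotted its own rate, its random length is bounded, and it is padded to a typical sequence of fixed length. Decoder 4 is treated likewise.

None of these steps is needed. We represent a sequence by an interval whose length is its conditional probability. The $i$-th step in the construction of the interval involves only the $i$-th side information symbol, so decoding is causal from the outset and the four decoders can be treated as one. The common codebook comes from a greedy rule whose stopping condition bounds the probability of error in one line. Our converse keeps the auxiliary random variable and the cardinality argument of~\cite{li2018}; there we only merge the separate calculations for the decoders.

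As a second contribution, we shorten the proof of~\cite[Theorem 2]{li2018}, in which the side information is noncausal. The original proof treats nine corner points, invokes the strong functional representation lemma, and ends with Fourier--Motzkin elimination. We achieve every point of the region with a single scheme.

The tools we use are classical. Nested intervals are the basis of arithmetic coding, which goes back to Elias; see~\cite{rissanen1979}. The greedy rule follows the pattern of Feinstein's maximal codes~\cite{feinstein1954} and of greedy set covering~\cite{lovasz1975}, and thresholds on likelihood ratios are standard in one-shot coding~\cite{verdu2012}. Related work on causal side information includes the lossy networks of Timo and Vellambi~\cite{timo2009} and the symbol-by-symbol prefix codes of Permuter, Kim and Weissman~\cite{permuter2011}. Such prefix codes can lose up to one bit per symbol to rounding, whereas an interval code rounds once per block. Splitting into subsequences was used in~\cite{weissman2006,simeone2013}. For the noncausal theorem we use random binning~\cite{cover1975}, which~\cite{li2018} applies at two of its corner points. Noncausal networks with only decoders 3 and 4 were studied in~\cite{wyner2002,timo2008}.

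Section~\ref{sec:causal} states the main theorem and constructs the code, and Appendix~\ref{app:converse} contains the converse. These two parts form the complete proof of the main theorem. Section~\ref{sec:noncausal} and Appendix~\ref{app:noncausal} deal with noncausal side information.

\subsection{Notation}

Logarithms are binary, $X^i=(X_1,\ldots,X_i)$, and $[a:b]$ is the set of integers in $[a,b]$. We write $S=(X,Y)$. The symbol wanted by decoder $j$ is $A_j$ and its side information is $B_j$, that is,
\[
(A_1,B_1)=(X,\emptyset),\quad (A_2,B_2)=(Y,\emptyset),\quad (A_3,B_3)=(X,Y),\quad (A_4,B_4)=(Y,X),
\]
where $\emptyset$ is a constant. These are functions of $S$, and their values at time $i$ are $A_{ji}$ and $B_{ji}$. Conditional pmfs given events of probability zero are fixed arbitrarily.

\section{Rate Region of EGW via Greedy Covering and Nested Intervals}\label{sec:causal}

In this notation the main theorem reads as follows.

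\begin{thm}[Li and El Gamal~\cite{li2018}]\label{thm:causal}
For a memoryless source $S=(X,Y)$ with finite alphabets, $\Rr$ consists of the tuples $(R_0,\ldots,R_4)$ that satisfy
\begin{align}
R_0&\ge I(S;U),\label{eq:r0}\\
R_j&\ge H(A_j|B_j,U),\qquad j\in[1:4],\label{eq:rj}
\end{align}
for some $p_{U|S}$ with $|\mathcal U|\le|\mathcal X||\mathcal Y|+2$.
\end{thm}

Written out, the four bounds in~\eqref{eq:rj} are $H(X|U)$, $H(Y|U)$, $H(X|Y,U)$ and $H(Y|X,U)$.

\begin{IEEEproof}
See Appendix~\ref{app:converse} for the converse and the cardinality bound. For achievability, fix $p_{U|S}$. Since $\Rr$ is closed, we may assume that~\eqref{eq:r0} and~\eqref{eq:rj} are strict. Let $N_j=\lfloor2^{nR_j}\rfloor$, and let $(S^n,U^n)$ be i.i.d.\ according to $p_{SU}$. Say that $u^n$ \emph{covers} $s^n$ if $p(s^n,u^n)>0$ and
\begin{align}
p(s^n|u^n)&\le (N_0/n)\,p(s^n),\label{eq:c0}\\
p(a_j^n|b_j^n,u^n)&\ge 1/N_j,\qquad j\in[1:4].\label{eq:cj}
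\end{align}

\noindent\emph{Codebook generation.} Start with no codewords. As long as some $u^n$ covers a set of still uncovered source sequences of probability at least $1/N_0$, add one such $u^n$ to the codebook. The newly covered sets are disjoint, so the process stops with at most $N_0$ codewords. Let $\Fc$ be the set of source sequences left uncovered, and let $\Fc(u^n)$ be the part of $\Fc$ that $u^n$ covers. Since the process has stopped,
\begin{equation}\label{eq:stop}
\P\{S^n\in\Fc(u^n)\}<1/N_0\qquad\text{for every }u^n.
\end{equation}

\noindent\emph{Encoding.} If $s^n\in\Fc$, send arbitrary indices. Otherwise let $m_0$ be the index of a codeword $u^n$ that covers $s^n$. To find $m_j$, start with $J_0=(0,1]$. For $i=1,\ldots,n$, cut $J_{i-1}$ into pieces of the form $(\alpha,\beta]$, one for each symbol $a$ in a fixed order, with relative lengths $p_{A_j|B_jU}(a|b_{ji},u_i)$. Let $J_i$ be the piece of the true symbol $a_{ji}$. The length of $J_n$ is $p(a_j^n|b_j^n,u^n)$, which is at least $1/N_j$ by~\eqref{eq:cj}. Hence we can choose $m_j\in[1:N_j]$ with $m_j/N_j\in J_n$.
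\smallskip

\noindent\emph{Decoding.} Decoder $j$ obtains $u^n$ from $m_0$ and starts from $J_0$. At time $i$ it knows $J_{i-1}$ and $b_{ji}$, so it can repeat the $i$-th cut. It outputs the symbol of the piece that contains $m_j/N_j$. If $s^n\notin\Fc$, this piece is $J_i$, because $J_n\subseteq J_i$, and the output is $a_{ji}$.
\smallskip

\noindent\emph{Analysis of the probability of error.} Errors occur only when $S^n\in\Fc$. Let $\Cc$ be the event that $U^n$ covers $S^n$, where $(S^n,U^n)$ is the i.i.d.\ pair above. By the weak law of large numbers,
\[
\frac1n\log\frac{p(S^n|U^n)}{p(S^n)}\to I(S;U)<R_0,\qquad
-\frac1n\log p(A_j^n|B_j^n,U^n)\to H(A_j|B_j,U)<R_j
\]
in probability, so $\P(\Cc)\to1$. By~\eqref{eq:c0} and~\eqref{eq:stop},
\[
\P(\{S^n\in\Fc\}\cap\Cc)=\sum_{u^n}p(u^n)\sum_{s^n\in\Fc(u^n)}p(s^n|u^n)
\le\sum_{u^n}p(u^n)\,\frac{N_0}{n}\cdot\frac1{N_0}=\frac1n.
\]
Therefore $P_e\le\P\{S^n\in\Fc\}\le\P(\Cc^c)+1/n\to0$.
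\end{IEEEproof}

\section{Rate Region of EGW with Noncausal Side Information}\label{sec:noncausal}

Suppose now that decoder 3 sees all of $Y^n$ and decoder 4 sees all of $X^n$, and denote the resulting rate region by $\Rr'$. It turns out to be described by the Gray--Wyner constraints on $(R_0,R_1,R_2)$ together with cut-set bounds that do not involve $U$.

\begin{thm}\label{thm:noncausal}
For a memoryless source $S=(X,Y)$ with finite alphabets, $\Rr'$ consists of the nonnegative tuples $(R_0,\ldots,R_4)$ that satisfy
\begin{gather}
R_0\ge I(S;U),\qquad R_1\ge H(X|U),\qquad R_2\ge H(Y|U),\label{eq:gw}\\
R_0+r_2+R_3\ge H(S),\qquad R_0+r_1+R_4\ge H(S)\label{eq:cut}
\end{gather}
for some $p_{U|S}$ with $|\mathcal U|\le|\mathcal X||\mathcal Y|+2$, where $r_1=\min\{R_1,H(X)\}$ and $r_2=\min\{R_2,H(Y)\}$. The region does not change if $U$ is also required to satisfy
\begin{equation}\label{eq:extra}
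r_2+R_3\ge H(X|U),\qquad r_1+R_4\ge H(Y|U).
\end{equation}
\end{thm}

When the minima are expanded, \eqref{eq:gw}--\eqref{eq:extra} become the eleven inequalities of~\cite[Theorem 2]{li2018}, and~\eqref{eq:extra} accounts for four of them. Appendix~\ref{app:noncausal} contains the proof. The idea is to weaken $U$ by erasures until neither decoder 1 nor decoder 2 has useful private rate to spare, and to spend the remaining common rate on bin indices.

\appendices

\section{Proof of the Converse of Theorem~\ref{thm:causal}}\label{app:converse}

Consider codes with $P_e\to0$. Let $Q$ be uniform on $[1:n]$ and independent of the source. Put $U=(Q,M_0,S^{Q-1})$, and write $S,A_j,B_j$ for the symbols at time $Q$. Then $S\sim p_{XY}$ is independent of $(Q,S^{Q-1})$, and the chain rule gives
\begin{align*}
R_0&\ge\tfrac1n I(M_0;S^n)=I(M_0;S|Q,S^{Q-1})=I(S;U),\\
R_j&\ge\tfrac1n I(M_j;S^n|M_0)=I(M_j;S|U)\ge I(M_j;A_j|B_j,U)=H(A_j|B_j,U)-H(A_j|B_j,U,M_j).
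\end{align*}
By causality, the estimate of $A_j$ is a function of $(B_j,U,M_j)$, and it is wrong with probability at most $P_e$. The last entropy therefore tends to zero by Fano's inequality. So the rate tuple is a limit of tuples that satisfy~\eqref{eq:r0} and~\eqref{eq:rj} for some $U$ with a finite alphabet.

It remains to bound $|\mathcal U|$ and pass to the limit. The Fenchel--Eggleston--Carath\'eodory theorem~\cite{eggleston1958} states that every point in the convex hull of a compact connected set $K\subseteq\mathbb R^d$ is a convex combination of at most $d$ points of $K$. Map each pmf on $\mathcal X\times\mathcal Y$ to the vector formed by all but one of its probabilities and the entropies of $X$, $Y$ and $S$ under it. The image $K$ is compact and connected, with $d=|\mathcal X||\mathcal Y|+2$. Apply the theorem to the $p_U$-average of the images of $p_{S|U}(\cdot|u)$. This replaces $U$ by a variable with at most $d$ values and preserves $p_S$, $H(X|U)$, $H(Y|U)$ and $H(S|U)$, and hence all five bounds. Finally, the bounds are continuous on the compact set of $p_{U|S}$ with $\mathcal U=[1:d]$, so the region they define is closed and contains the limit.\hfill\IEEEQED

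\section{Proof of Theorem~\ref{thm:noncausal}}\label{app:noncausal}

We begin with achievability. Suppose that~\eqref{eq:cut} holds and that~\eqref{eq:gw} holds with auxiliary variable $V$, so that $H(X|V)\le r_1$ and $H(Y|V)\le r_2$. Let $U$ be obtained by erasing $V$ with probability $\theta$, independently of $(S,V)$. The quantity
\[
\min\{H(X|U)-r_1,\;H(Y|U)-r_2\}
\]
is continuous in $\theta$, nonpositive at $\theta=0$ and nonnegative at $\theta=1$. Choose $\theta$ to make it zero. By the symmetry between $X$ and $Y$, we may assume that
\[
H(Y|U)=r_2,\qquad H(X|U)=r_1+t,\qquad t\ge0.
\]
The number $t'=R_0-I(S;U)-t$ is also nonnegative, since by data processing
\[
I(S;U)+H(X|U)=H(X)+I(Y;U|X)\le H(X)+I(Y;V|X)=I(S;V)+H(X|V)\le R_0+r_1.
\]

\noindent\emph{Codebook generation.} Fix $\epsilon>0$ and write $H_j=H(A_j|B_j,U)$. Take the greedy codebook of Section~\ref{sec:causal} for the common rate $I(S;U)+\epsilon$ and the private rates $H_j+\epsilon$. A random binning at rate $r$ gives each sequence an independent uniform label from a set of size $\lceil2^{nr}\rceil$. Draw independent binnings $f$ of $x^n$ at rate $t$, $f'$ of $s^n$ at rate $t'$, and $f_j$ of $a_j^n$ at rate $R_j+2\epsilon$ for $j\in[1:4]$.
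\smallskip

\noindent\emph{Encoding.} For $s^n\notin\Fc$, the common message consists of the index of the first codeword $u^n$ that covers $s^n$, together with $f(x^n)$ and $f'(s^n)$. The $j$-th private message is $f_j(a_j^n)$. For large $n$, each of the five rates exceeds its target by at most $3\epsilon$.
\smallskip

\noindent\emph{Decoding.} Decoder $j$ lists the sequences $a_j^n$ that satisfy~\eqref{eq:cj} for its $b_j^n$ and $u^n$. There are at most $2^{n(H_j+\epsilon)}$ of them. It outputs one that agrees with the labels shown below. The last column follows from~\eqref{eq:cut} and the definitions of $t$ and $t'$.
\[
\begin{array}{c|l|l}
j&\text{labels tested}&\text{total rate of these labels, less }2\epsilon\\\hline
1&f_1,\,f&R_1+t\ge r_1+t=H_1\\
2&f_2&R_2\ge r_2=H_2\\
3&f_3,\,f,\,f'&R_3+t+t'=R_0+R_3-I(S;U)\ge H(S|U)-r_2=H_3\\
4&f_4,\,f'&R_4+t'=R_0+R_4-I(S;U)-t\ge H(S|U)-r_1-t=H_4
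\end{array}
\]

\noindent\emph{Analysis of the probability of error.} Fix $s^n\notin\Fc$. Each list contains the true sequence and does not depend on the binnings. A wrong candidate changes the argument of every label tested, so it passes with probability at most $2^{-n(H_j+2\epsilon)}$. Hence some choice of binnings has $P_e\le\P\{S^n\in\Fc\}+4\cdot2^{-n\epsilon}\to0$. Letting $\epsilon\to0$ shows that the tuple lies in $\Rr'$.
\medskip

For the converse, the bounds on $R_0,R_1,R_2$ in Appendix~\ref{app:converse} make no use of decoders 3 and 4. That argument therefore gives~\eqref{eq:gw}, including the cardinality bound and closedness. Moreover, $S^n$ can be recovered with vanishing probability of error from $(M_0,M_3,Y^n)$, and also from $(M_0,M_3,M_2)$ by running decoder 2 first. By Fano's inequality, $H(S)\le R_0+R_3+\min\{H(Y),R_2\}$. This and its symmetric counterpart are~\eqref{eq:cut}.

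To see that~\eqref{eq:extra} is redundant, assume~\eqref{eq:gw} and~\eqref{eq:cut}, and let $c=\min\{r_2+R_3,\,r_1+R_4\}\ge0$. If $H(S|U)>c$, append to $U$ a copy of $S$ that is erased independently with probability $c/H(S|U)$. The new $U$ has $H(S|U)=c$, so $I(S;U)=H(S)-c\le R_0$ by~\eqref{eq:cut}. Since $H(X|U)$ and $H(Y|U)$ have not increased, \eqref{eq:gw} still holds. We may thus assume $H(S|U)\le c$, which implies~\eqref{eq:extra}. The reduction in Appendix~\ref{app:converse} restores the cardinality bound without changing any of these quantities.\hfill\IEEEQED

\end{document}
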